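# Jamming without marginal stability in the mean field model of nonspherical particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field theory describes jammed nonspherical particles by the polydisperse perceptron. It predicts that for negative margin $\sigma$ the jammed states are marginally stable, with a vibrational spectrum reaching zero frequency. We follow the jamming line away from the spherical limit and prove that marginal stability is lost. The line ends at a finite asphericity, where the density diverges. There we determine the asymptotics of the line and of the lowest frequency, and we find a necessary and sufficient condition for a spectral gap of leading order. The condition fails for small negative $\sigma$ and holds for every $\sigma\le-2$. As $\sigma\to-\infty$ we obtain the jamming line, contact number, force distribution and gap in closed form. In this limit the gap is open at all densities exceeding the jamming density of the ordinary perceptron by any fixed factor. The same results give a gapped phase of the non-convex harmonic perceptron.

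## 1. Introduction

Jammed spheres have just enough contacts to be rigid, and under weak compression they stay on the verge of instability [1]. The perceptron with negative margin is the simplest model of this behavior [2]. Its replica solution gives a Hessian spectrum touching zero, and the resulting soft modes were predicted to be present throughout the glass phase [3].

Nonspherical particles can jam with fewer contacts than degrees of freedom [4]. To describe them, Brito *et al.* [5] added internal variables to the perceptron, and Ikeda, Urbani and Zamponi [6] analyzed this polydisperse perceptron in detail. They found that any asphericity $\Delta>0$ removes isostaticity and the power laws of gaps and forces. Marginal stability survives in their description of the region $\sigma<0$, and gives a density of states $D(\omega)\sim\omega^2$.

For spheres, isostaticity itself forces soft modes at jamming. Once it is gone, one can ask whether a non-convex jamming transition has to be marginal at all. The phase diagram of Ref. [6] suggests where to look. Its jamming line has a vertical asymptote, which the ordinary perceptron does not have.

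In this work we prove that the jamming line has a part on which every ground state has a spectral gap. Theorem 1 treats the asymptote at any fixed $\sigma\le0$. Theorem 2 treats almost the whole line when $\sigma$ is large and negative. Neither conflicts with the scaling laws of Ref. [6] for $\Delta\to0$ at fixed $\sigma$.

The closest predictions that we know concern spheres in large dimension, where replica calculations find stable glasses at high compression [7] and close to the densest glassy packings [8]. For the perceptron, non-rigorous methods have given the capacity [9] and the number of stationary points [10]. Rigorous results include the capacity as $\sigma\to-\infty$ [11] and, in recent preprints, a variational formula for the free energy and the gap and force laws at the ordinary jamming point for $\sigma=-1$ [12]. We know of no earlier proof of a spectral gap for $\sigma<0$.

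For Gaussian spherical spin glasses, Sellke [13] expressed the edge of the ground state Hessian through the Parisi minimizer. Outlying eigenvalues were excluded for mixtures without odd terms of degree at least three [13], and for a class of one-step models [14]. Our limiting model is not smooth, has odd terms and has a field. We exclude outliers by a different argument.

Section 2 defines the model and eliminates the internal variables, and Sec. 3 reduces its lowest frequency to a single quantity. Sections 4 and 5 contain the two theorems, and Sec. 6 discusses them. Technical estimates are proved in the appendices.

## 2. The polydisperse perceptron model

The variables are $\mathbf x\in\mathbb R^N$ and $R\in\mathbb R^M$, with $|\mathbf x|^2=N$, $|R|^2=M$ and $M=\alpha N$. Given independent standard Gaussian patterns $\xi^\mu$, the gaps and the energy are

$$h_\mu=\frac{\mathbf x\cdot\xi^\mu}{\sqrt N}-\sigma-\Delta R_\mu,\qquad U=\frac12\sum_\mu h_\mu^2\,\theta(-h_\mu).$$

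We set $a=-\sigma\ge0$, $x=\mathbf x/\sqrt N$, $g_\mu=-\xi^\mu$ and $s_\mu=g_\mu\cdot x$, so that $h_\mu=a-s_\mu-\Delta R_\mu$. For a standard Gaussian $s$, let

$$v(s)=\tfrac12(s-a)_+^2,\qquad m_j=\mathbb E\,(s-a)^j\theta(s-a),\qquad \Delta_c=\sqrt{m_2}.$$

Integration by parts gives $m_0-m_2=am_1\ge0$. The limit $N\to\infty$ is always taken first, and "w.h.p." means with probability tending to one in this limit. The constants $c,C>0$ do not depend on $N$ or $\alpha$ unless stated.

Define

$$\Delta_J^2=\frac2M\min_{|x|=1}\sum_\mu v(s_\mu),\tag{1}$$

and call any minimizer a *jammed state*. To justify these names, let $y_\mu=(s_\mu-a)_+$. If $y\neq0$, two applications of the Cauchy–Schwarz inequality give

$$\sqrt{2U}\ge-h\cdot y/|y|=|y|+\Delta R\cdot y/|y|\ge|y|-\Delta\sqrt M .$$

When the right side is positive, equality holds exactly for $R=-\sqrt M\,y/|y|$. Otherwise this choice, or any $R\le0$ if $y=0$, gives $U=0$.

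The constraints are therefore satisfiable if and only if $\Delta\ge\Delta_J$, so Eq. (1) is the jamming line. For $0<\Delta<\Delta_J$ the ground states are the pairs $(x,-y/\Delta_J)$ with $x$ a jammed state. Their contacts are the $\mu$ with $s_\mu>a$, and on these $-h_\mu=(1-\Delta/\Delta_J)y_\mu$. Note that the jammed states are also the ground states of the harmonic perceptron of Ref. [3].

## 3. Vibrational gap

We call an orthonormal pair $(x,w)$ a *frame* and write $t_\mu=g_\mu\cdot w$. Define

$$z=\frac1N\sum_\mu\theta(s_\mu-a),\qquad \zeta_0=\frac1N\sum_\mu s_\mu y_\mu,\qquad \Gamma=\min_{w}\frac1N\sum_\mu\theta(s_\mu-a)\,t_\mu^2-\zeta_0 .$$

Thus $z$ is the contact number, and $\Gamma$ is the lowest Hessian eigenvalue of the harmonic perceptron. We take $\theta(0)=0$. Constraints that are exactly saturated could only increase the second variation of the energy.

As in Ref. [6], the vibrations of the polydisperse model are given by the Hessian of $U+\frac{k_R}2|R|^2-\frac\zeta2|\mathbf x|^2$. By Sec. 2, stationarity at a ground state gives

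$$k_R=\Delta(\Delta_J-\Delta),\qquad \zeta=(1-\Delta/\Delta_J)\,\zeta_0=\frac{k_R}{k_R+\Delta^2}\,\zeta_0 .$$

The marginality relation of Refs. [3, 6] is therefore $\zeta_0=(\sqrt z-1)^2$. Let $\omega_{\min}^2$ be the lowest eigenvalue for displacements with $\delta\mathbf x\perp\mathbf x$. Imposing $\delta R\perp R$ as well can only raise it.

**Proposition 1.** *If $0<\Delta<\Delta_J$ and $\Gamma\ge0$, then*

$$\frac{k_R\,\Gamma}{\Gamma+\zeta_0+\Delta_J^2}\le\omega_{\min}^2\le\frac{k_R\,\Gamma}{\Delta\Delta_J}.$$

*The ratio of $\omega_{\min}^2$ to the lower bound tends to one as $\Delta\uparrow\Delta_J$.*

*Proof.* Take the singular value decomposition of the map $w\mapsto(g_\mu\cdot w/\sqrt N)_{\mu\text{ in contact}}$ on $x^\perp$. Each squared singular value $b$ gives a block

$$\begin{pmatrix}b-\zeta&\Delta\sqrt b\\ \Delta\sqrt b&k_R+\Delta^2\end{pmatrix}$$

of the Hessian, with determinant $k_R(b-\zeta_0)$. The smallest $b$ is $\Gamma+\zeta_0$, and the eigenvalues outside the blocks are $k_R$ and $k_R+\Delta^2$. The larger eigenvalue of a block lies between $k_R+\Delta^2=\Delta\Delta_J$ and $b+\Delta_J^2$, and tends to the latter at jamming. Dividing the determinant by it gives the claim. ∎

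The lowest band of Ref. [6] has $\omega^2$ of order $k_R$. Hence $\Gamma$ decides whether this band is separated from zero. One bound on $\Gamma$ holds at all configurations, by an argument like that of Subag [15].

**Lemma 1.** *Fix $\alpha,\delta>0$. W.h.p., every $x$ with $z\ge1$ satisfies $\Gamma\le(\sqrt z-1+\delta)^2-\zeta_0$.*

*Proof.* Fix a set of $zN$ patterns, and let $\varsigma_1,\dots,\varsigma_N$ be the singular values of the matrix with rows $g_\mu/\sqrt N$. By the Marchenko–Pastur law, $N^{-1}\sum_i(\sqrt z-1+\delta-\varsigma_i)_+$ has mean bounded away from zero, uniformly for $z\in[1,\alpha]$. It is $N^{-1}$-Lipschitz in the patterns, so it exceeds half its mean except with probability $e^{-c(\alpha,\delta)N^2}$. A union bound covers all $2^M$ sets. For each of them at least two singular values lie below $\sqrt z-1+\delta$, and the corresponding plane meets $x^\perp$. ∎

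## 4. Phase diagram at the end of the jamming line

### 4.1. Jamming line and gap

Expand $v=\sum_{p\ge0}c_pH_p$ in orthonormal Hermite polynomials. For standard Gaussians $s,s'$ with correlation $q$, let

$$f(q)=\mathrm{Cov}(v(s),v(s'))=\sum_{p\ge1}c_p^2q^p .$$

Then $f''(q)=\mathbb P(s>a,\,s'>a)$, and

$$f'(0)=m_1^2,\qquad f(1)=\tfrac14(m_4-m_2^2),\qquad f'(1)=m_2,\qquad f''(1)=m_0.$$

For continuous, concave, non-increasing $\lambda\ge0$ on $[0,1]$, define

$$\mathcal L_\lambda(f)=f'(0)\lambda(0)+\int_0^1f''\lambda,\qquad \mathcal E=\min_\lambda\frac12\Big[\mathcal L_\lambda(f)+\int_0^1\frac1\lambda\Big].\tag{2}$$

We show below that the minimizer is unique and has $L=\lambda(1)>0$. Put

$$\gamma=(1-L\sqrt{m_0})^2/L .$$

Finally, for $0<q<1$, let

$$A_q=\sqrt{\frac q{f'(q)}},\qquad L_q=\frac{1-q}{A_q\,[f'(1)-f'(q)]},\qquad J(\rho)=\frac{\rho-1-\log\rho}{(1-\rho)^2}.$$

**Theorem 1.** *Fix $\sigma\le0$.*

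*(i) As $\alpha\to\infty$, w.h.p. all jammed states satisfy*

$$\Delta_J=\Delta_c-\frac{\mathcal E+o(1)}{\Delta_c\sqrt\alpha},\qquad \frac{\Gamma}{\sqrt\alpha}=\gamma+o(1),\qquad\frac{(\sqrt z-1)^2-\zeta_0}{\sqrt\alpha}=\gamma+o(1).$$

*(ii) We have $\gamma>0$ if and only if some $q\in(0,1)$ satisfies*

$$f(1)-f(q)-(1-q)f'(q)=\frac{(1-q)^2}{A_q^2}\,J\Big(\frac{L_q}{A_q}\Big),\qquad m_0L_q^2<1.\tag{3}$$

*In that case $L=L_q$.*

*(iii) We have $\gamma>0$ for every $\sigma\le-2$. There is $a_1>0$ such that $\gamma=0$ for $-a_1\le\sigma\le0$.*

The jamming density thus diverges as $(\mathcal E/\Delta_c)^2(\Delta_c-\Delta)^{-2}$. The replica symmetric line of Ref. [6] has the same form with amplitude one. As $\sigma$ ranges over $(-\infty,-2]$, $\Delta_c$ takes every value in $(0,0.075]$. Gapped jamming therefore occurs at arbitrarily small asphericity.

### 4.2. The variational problem

We use the optimality conditions of Refs. [16, 17]. We rederive them because $f'''$ diverges at $q=1$.

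Since $f'(0)>0$, $\lambda(0)$ is bounded along minimizing sequences. Helly's theorem and Fatou's lemma give a minimizer, which is unique by strict convexity. It has $\int\lambda^{-2}<\infty$, since otherwise adding a small constant would lower the functional.

Every admissible function can be written as $\lambda(q)=L+\int(1-\max(q,t))\,\nu(dt)$ with a positive measure $\nu$ on $[0,1)$. In these terms,

$$\mathcal L_\lambda(F)=LF'(1)+\int[F(1)-F(t)]\,\nu(dt).\tag{4}$$

Define $\psi$ by $\psi''=\lambda^{-2}-f''$, $\psi'(0)=-f'(0)$ and $\psi(1)=0$. By Eq. (4), the derivative of the functional in the direction $(\tilde L,\tilde\nu)$ is $\frac12[-\tilde L\psi'(1)+\int\psi\,d\tilde\nu]$. At the minimizer, therefore, $\psi\ge0$ and $\psi$ vanishes on $\operatorname{supp}\nu$.

If $L=0$, then $\int\lambda^{-2}<\infty$ forces $\operatorname{supp}\nu$ to accumulate at 1. But $\psi$ would be strictly convex near 1, and could not have infinitely many zeros there. Hence $L>0$. By convexity, the minimizer is characterized by

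$$\psi\ge0,\qquad\psi=0\text{ on }\operatorname{supp}\nu,\qquad\psi'(1)=0.\tag{5}$$

In particular $\int\lambda^{-2}=m_2$ and $\psi''(1)=L^{-2}-m_0\ge0$.

We also need the identity, known from Ref. [13] for smooth $f$,

$$r:=\mathcal L_\lambda(qf')=L^{-1}+m_0L.\tag{6}$$

The function $q\psi'$ vanishes at 1 and on $\operatorname{supp}\nu$, so Eq. (4) gives $\mathcal L_\lambda(q\psi')=L^{-1}-m_0L$. The definition (2) gives $\mathcal L_\lambda(qf'+q\psi')=\int_0^1(2q/\lambda)'=2/L$. Subtracting proves Eq. (6). Note that $\gamma=r-2\sqrt{m_0}$.

### 4.3. Calculation of the gap

For a function $F(s,t)$, define on frames

$$\hat X_F(x,w)=\frac1{N\sqrt\alpha}\sum_\mu[F(s_\mu,t_\mu)-\mathbb EF].$$

Let $X_F$ be the centered Gaussian fields with the same joint covariances, which do not depend on $\alpha$. We use $v$ and

$$F_0=\theta(s-a),\qquad F_1=v''(s)-sv'(s),\qquad F_2=\theta(s-a)(t^2-1),$$

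and abbreviate $X_{F_i}$ to $X_i$. Since $\mathbb EF_1=\mathbb EF_2=0$,

$$\Delta_J^2=m_2+\frac{2\min\hat X_v}{\sqrt\alpha},\qquad z-\zeta_0=\sqrt\alpha\,\hat X_1,\qquad\Gamma=\sqrt\alpha\,\big(\hat X_1+\min_w\hat X_2\big).\tag{7}$$

Each of the four functions is a polynomial times $\theta(s-a)$. Between frames at distance $d$, the indicator changes with probability at most $Cd$, so the mean square increment of the function is at most $C\sqrt d$. Hermite projections of $v$ and $F_1$ inherit this bound. Frames have $d$-nets of size $(C/d)^{2N}$. Dudley's entropy bound then gives three facts, uniformly in $N$:

- $\mathbb E\sup|X_F|^2\le C$.
- The expected oscillation of $X_F$ at distance $d$ vanishes as $d\to0$.
- The expected supremum of the part of $X_v$ or $X_1$ of Hermite degree above $P$ vanishes as $P\to\infty$.

**Lemma 2.** *For any fixed linear combination $F$ of $v,F_0,F_1,F_2$, w.h.p. $\min\hat X_F=\mathbb E\min X_F+o(1)$ as $\alpha\to\infty$.*

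This is a comparison of the kind used for sparse random graphs in Ref. [18]. It is proved in Appendix A.

**Lemma 3.** *We have $\lim_N\mathbb E\min X_v=-\mathcal E$. As $\varepsilon\downarrow0$,*

$$\liminf_N\mathbb E\min(X_v\pm\varepsilon X_1)\ge-\mathcal E\pm\varepsilon r-o(\varepsilon),\tag{8}$$

$$\liminf_N\mathbb E\min(X_v+\varepsilon X_2)\ge-\mathcal E-2\varepsilon\sqrt{m_0}-o(\varepsilon).\tag{9}$$

*Proof.* We use the ground state formula of Refs. [16, 17]. If $f$ is a polynomial with nonnegative coefficients and $f(0)=0$, the expected maximum of the centered Gaussian field on the unit sphere with covariance $f(x\cdot x')/N$ converges to (2).

Truncating our $f$ to a polynomial $f_P$ changes the functional by at most $\lambda(0)[f'(1)-f_P'(1)]/2$. Together with the third fact above, this extends the formula to $f$, and to small changes of finitely many of its coefficients. The first claim follows.

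The Hermite coefficients of $F_1$ are $-pc_p$. Keep only those with $p\le P$. The covariance function of $X_v\pm\varepsilon X_1$ then becomes $f\mp2\varepsilon qf_P'+O_P(\varepsilon^2)$, where the last term is a polynomial. Inserting the unperturbed minimizer $\lambda$ in (2) bounds the limiting expected minimum below by

$$-\mathcal E\pm\varepsilon\mathcal L_\lambda(qf'_P)-O_P(\varepsilon^2).$$

The omitted degrees cost $\varepsilon\,o_P(1)$, and $\mathcal L_\lambda(qf_P')\uparrow r$. This proves (8).

For (9), the difficulty is that $X_2$ depends on $X_v$. Two Gaussian integrations by parts in the direction $w\perp x$ give

$$N\,\mathbb E\,X_2(x,w)X_v(x')=(w\cdot x')^2\,\mathbb P(g\cdot x>a,\ g\cdot x'>a).$$

This is nonnegative, and it vanishes at $x'=x$. Replacing $X_2$ by an independent copy $X_2'$ thus preserves the variances of $X_v+\varepsilon X_2$ and lowers its covariances. Slepian's inequality gives

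$$\mathbb E\min(X_v+\varepsilon X_2)\ge\mathbb E\min(X_v+\varepsilon X_2').$$

We can now use the fact that near-minimizers form a small set [19]. Ref. [13] mentions this fact as a heuristic, obstructed by the dependence that we have just removed.

Let $\delta=\sqrt\varepsilon$ and $\mathcal A=\{x:X_v(x)\le\min X_v+\delta\}$. For an independent copy $X_v'$,

$$\sqrt{1+\delta}\;\mathbb E\min X_v=\mathbb E\min(X_v+\sqrt\delta X_v')\le\mathbb E\min X_v+\delta+\sqrt\delta\;\mathbb E\min_{\mathcal A}X_v'.$$

Hence $\mathbb E\max_{\mathcal A}X_v'\le C\sqrt\delta$. The increments of $X_v'$ have variance at least $f'(0)|x-x'|^2/N$. By Sudakov's minoration, a maximal $\delta^{1/4}$-separated set $\mathcal A'\subset\mathcal A$ satisfies

$$\mathbb E\sqrt{N^{-1}\log|\mathcal A'|}\le C\delta^{1/4}.$$

For fixed $x$, the field $X_2'(x,\cdot)$ has covariance $2m_0(w\cdot w')^2/N$, so it is the quadratic form of a GOE matrix. Its minimum has mean at least $-2\sqrt{m_0}$ and sub-Gaussian fluctuations of order $N^{-1/2}$. A union bound over $\mathcal A'$ and the oscillation bound give

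$$\mathbb E\min_{x\in\mathcal A,\,w}X_2'\ge-2\sqrt{m_0}-o_\varepsilon(1).$$

Finally, with $S=\sup|X_2'|$, treating $x\in\mathcal A$ and $x\notin\mathcal A$ separately gives

$$\min(X_v+\varepsilon X_2')\ge\min X_v+\varepsilon\min_{x\in\mathcal A,\,w}X_2'-(2\varepsilon S-\delta)_+ .$$

The last term has mean at most $\varepsilon^2\,\mathbb ES^2/\delta=o(\varepsilon)$. ∎

*Proof of Theorem 1(i).* At any jammed state $x$, and for any $w$,

$$\varepsilon\hat X_F(x,w)\ge\min\hat X_{v+\varepsilon F}-\min\hat X_v .$$

Apply Lemmas 2 and 3 with $F=\pm F_1$ and $F=F_2$, letting $\alpha\to\infty$ and then $\varepsilon\to0$. We obtain $\hat X_1=r+o(1)$ and $\min_w\hat X_2\ge-2\sqrt{m_0}-o(1)$. Equation (7) gives the formula for $\Delta_J$ and the bound $\Gamma\ge\sqrt\alpha(\gamma-o(1))$.

Lemma 2 with $\pm F_0$ gives $z=\alpha m_0+O(\sqrt\alpha)$. Therefore

$$(\sqrt z-1)^2-\zeta_0=z-\zeta_0-2\sqrt z+1=\sqrt\alpha\,(\gamma+o(1)),$$

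and Lemma 1 supplies the matching upper bound on $\Gamma$. ∎

### 4.4. Boundary of the gapped phase

Let $\lambda_*=(f'')^{-1/2}$, so that $\psi''$ has the sign of $\lambda_*-\lambda$. Appendix B proves two properties of $f$.

**Lemma 4.** *(a) There is $q_c\in(0,1)$ such that $\lambda_*$ is strictly convex on $[0,q_c]$ and strictly concave on $[q_c,1]$. As $a\to0$, $q_c$ stays away from 1.*

*(b) If $a\ge2$ and $\rho=m_2/m_0$, then $f(1)<m_0\rho^2J(\rho)$.*

The inequality in (b) is the "pure-like" condition of Auffinger and Ben Arous [20].

*Proof of Theorem 1(ii).* Suppose that an admissible $\lambda$ is affine on $[q,1]$, that $m_0\lambda(1)^2<1$, and that $\psi$ and $\psi'$ vanish at $q$ and at 1. We claim that

$$q<q_c,\qquad\psi>0\text{ on }[0,1)\setminus\{q\}.\tag{10}$$

The boundary conditions force $\psi''$ to change sign at least twice on $(q,1)$. By Lemma 4(a), $\lambda_*-\lambda$ successively decreases, increases and decreases there, with some stages possibly absent. It is positive at 1. Its signs must therefore be $+,-,+$, and it must start by decreasing. This gives $q<q_c$ and $\psi>0$ on $(q,1)$. Moreover $\lambda_*-\lambda$ is convex on $[0,q_c]$, so it is decreasing and positive on $[0,q]$. Hence $\psi>0$ on $[0,q)$, which proves (10).

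Let $\lambda_q$ be constant on $[0,q]$ and affine on $[q,1]$, with end values $A_q$ and $L_q$. Direct integration shows that these end values are equivalent to $\psi'(q)=\psi'(1)=0$, and that the equality in (3) says $\psi(q)=0$.

Assume (3). Then $\int\lambda_q^{-2}=m_2\le m_0<L_q^{-2}$, so $A_q>L_q$ and $\lambda_q$ is admissible. By (10) it satisfies (5). Thus $L=L_q$ and $\gamma>0$.

Conversely, assume $\gamma>0$. Then $\psi''(1)>0$, so $\psi>0$ just below 1. Also $\psi(0)>0$, because $\psi'(0)<0$. The measure $\nu$ is nonzero, since otherwise $L^{-2}=m_2\le m_0$. Hence $q=\max\operatorname{supp}\nu$ lies in $(0,1)$, and (10) applies. It shows that $\nu$ is a single atom, so $\lambda=\lambda_q$ and (3) holds. ∎

In replica language, the limiting model has one step of symmetry breaking wherever it is gapped.

*Proof of Theorem 1(iii).* Let $a\ge2$ and suppose that $\gamma=0$, so that $L=m_0^{-1/2}$. Let $\bar\lambda$ be affine with $\bar\lambda(0)=L/\rho$ and $\bar\lambda(1)=L$. Then $\int\bar\lambda^{-2}=m_2=\int\lambda^{-2}$.

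The difference $\lambda-\bar\lambda$ is concave and vanishes at 1. It is therefore nonpositive to the left of some $t_0\in[0,1]$ and nonnegative to its right, so $\int(t_0-t)(\lambda^{-2}-\bar\lambda^{-2})\,dt\ge0$. Using $\psi(0)\ge0$ for the first step,

$$f(1)\ge\int_0^1\frac{1-t}{\lambda^2}\,dt\ge\int_0^1\frac{1-t}{\bar\lambda^2}\,dt=m_0\rho^2J(\rho).$$

This contradicts Lemma 4(b).

For the second claim, note that $\gamma>0$ gives a point $q<q_c$ with $f'(q)=qA_q^{-2}\le qf'(1)$. At $a=0$ we have $m_0=m_2$, so the strictly convex function $f'(t)-tf'(1)$ has a double zero at 1 and is positive on $[0,1)$. By continuity and Lemma 4(a), it is positive on $[0,q_c]$ for small $a$. Then no such $q$ exists. ∎

## 5. Jamming at strongly negative margin

### 5.1. Scaling form of the jamming line

We now show that the gapped phase is not confined to the end of the line. Set

$$n=\alpha m_0,\qquad\ell=\log a,\qquad u_\mu=a(s_\mu-a),\qquad[\varphi]=\frac1N\sum_\mu\theta(u_\mu)\,\varphi(u_\mu,t_\mu).$$

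The ordinary perceptron jams at $n=(1+o(1))\ell$ as $a\to\infty$ [11].

Let $\langle\cdot\rangle$ denote the average over $(u_\mu,t_\mu)$ at a fixed frame, conditioned on $u_\mu>0$. Thus $u$ has density proportional to $e^{-u-u^2/2a^2}$ on $u>0$, and $t$ is an independent standard Gaussian. With $V=u^2/2$, define

$$K_j(\beta)=\langle u^je^{-\beta V}\rangle,\qquad I(\beta)=1-K_0-\tfrac12\beta K_2 .$$

The function $I$ increases from 0 to 1, since $I'=\beta\langle V^2e^{-\beta V}\rangle$.

**Theorem 2.** *Fix $\epsilon>0$. For $n\ge(1+\epsilon)\ell$, define $\beta$ by $nI(\beta)=\ell$. As $a\to\infty$, with errors uniform in $n$, w.h.p. all jammed states satisfy*

$$\frac{\Delta_J^2}{\Delta_c^2}=\frac{K_2(\beta)}{K_2(0)}+o(\beta),\qquad\frac zn=K_0(\beta)+o(\beta),\qquad\Gamma=n\beta\,[K_2(\beta)+o(1)].$$

*For each bounded Lipschitz function $\varphi(u)$, they also satisfy $[\varphi]=n\langle\varphi e^{-\beta V}\rangle+o(n\beta)$. In particular, for $a\ge a_0(\epsilon)$ we have $\Gamma\ge c(\epsilon)\sqrt{n\ell}$ at every density $n\ge(1+\epsilon)\ell$.*

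In the limit, $K_j=\int_0^\infty u^je^{-u-\beta u^2/2}du$, and $\Delta_J/\Delta_c$ covers all of $(0,1)$ as $\beta$ varies. The forces are proportional to $u_\mu$, so they follow a truncated Gaussian law. Proposition 1 gives the lowest frequency at jamming:

$$\lim_{\Delta\uparrow\Delta_J}\frac{\omega_{\min}^2}{k_R}=(1+o(1))\,\frac{\beta K_2}{K_0}.$$

The proof compares the system with Derrida's random energy model [21] having $e^{N\ell}$ levels. Constants below may depend on $\epsilon$, but not on $a$ or $n$. Since $I(\beta)\le1/(1+\epsilon)$, we have $\beta\le C$, and $I'(\beta)\asymp\beta$ on this range. Consequently

$$n\beta^2\asymp\ell,\qquad\sqrt n+\beta^{-1}\log\ell=o(n\beta).\tag{11}$$

### 5.2. Ground state energy

**Lemma 5.** *W.h.p., $\min_x[V]\le n\langle Ve^{-\beta V}\rangle+o(n\beta)$.*

*Proof.* Let $\mathcal C$ be a maximal $(\ell/a)$-separated subset of the unit sphere, so that $\log|\mathcal C|\ge N(\ell-C\log\ell)$. For distinct $x,x'\in\mathcal C$,

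$$\mathbb P(g\cdot x>a,\ g\cdot x'>a)\le\mathbb P(g\cdot(x+x')>2a)\le\mathbb P\big(s>\sqrt{a^2+\ell^2/4}\big)\le m_0e^{-\ell^2/8}.\tag{12}$$

Fix a small $\tau>0$ and put $\beta'=(1-\tau)\beta$. Define

$$Y=\theta(u)(1-e^{-\beta'V}),\qquad\Lambda=1-\mathbb EY,\qquad E=n\langle Ve^{-\beta'V}\rangle/\Lambda,$$

$$Z=\sum_{x\in\mathcal C}e^{-\beta'N[V]}\,\mathbf 1\{|[V]-E|\le1\}.$$

The law of large numbers under the exponential tilt gives $\mathbb EZ\sim|\mathcal C|\Lambda^M$ as $N\to\infty$.

For distinct points, Eq. (12), Hölder's inequality and $Y\le\beta V$ give $\mathbb EYY'\le C\beta^2m_0e^{-\ell^2/16}$. Hence, with $\eta=C\ell e^{-\ell^2/16}$,

$$\mathbb EZ^2\le e^{-\beta'N(E-1)}\,\mathbb EZ+|\mathcal C|^2\Lambda^{2M}e^{N\eta}.$$

For large $a$ we have

$$-\alpha\log\Lambda-\beta'E=nI(\beta')+O(m_0\ell)\le(1-c\tau)\ell,$$

so the first term is negligible compared with $(\mathbb EZ)^2$. Thus $\mathbb P(\min[V]\le E+1)\ge ce^{-N\eta}$.

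The variable $\sqrt{\min[V]}$ is $a/\sqrt{2N}$-Lipschitz in the patterns, and $a^2\eta\to0$. Gaussian concentration therefore gives $\sqrt{\min[V]}\le\sqrt{E+1}+1$ w.h.p. Finally, $E\le n\langle Ve^{-\beta V}\rangle+Cn\beta(\tau+m_0)$. Use (11), and let $\tau\to0$ after $a\to\infty$. ∎

### 5.3. Contacts, forces and gap

Consider functions

$$\varphi=\varphi_0(u)+b_1u+b_2u^2+b_3t^2,$$

where $\varphi_0$ is 1-Lipschitz, $|\varphi_0|,|b_1|,|b_2|\le1$ and $0\le b_3\le1$. Appendix C proves the following uniform Chernoff bound.

**Lemma 6.** *Let $F=V+\tau\varphi$ with $0<\tau\le1/4$. W.h.p., all frames satisfy*

$$[F]\ge-\beta^{-1}\big(\ell+n\langle e^{-\beta F}-1\rangle\big)-o(n\beta).$$

*Proof of Theorem 2.* At a jammed state, subtract Lemma 5 from Lemma 6 and substitute $\ell=nI(\beta)$. For all $w$,

$$\tau[\varphi]\ge\frac n\beta\big\langle e^{-\beta V}-e^{-\beta F}\big\rangle-o(n\beta)\ge\tau n\langle\varphi e^{-\beta V}\rangle-C\tau^2n\beta-o(n\beta).$$

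The second step is Taylor's formula, using $F\ge-1$ and $\beta\le C$. Letting $a\to\infty$ and then $\tau\to0$,

$$[\varphi]\ge n\langle\varphi e^{-\beta V}\rangle-o(n\beta).\tag{13}$$

When $b_3=0$ we may also use $-\varphi$, so (13) is an equality. This gives the force law and $z=[1]$. It also gives $\Delta_J^2/\Delta_c^2=[u^2]/(n\langle u^2\rangle)$.

Next, $\zeta_0=[u+u^2/a^2]$, and integration by parts gives

$$\langle(1-u-u^2/a^2)\,e^{-\beta V}\rangle=\beta K_2 .$$

Taking $\varphi=t^2-u-u^2/a^2$ in (13) yields $\Gamma\ge n\beta K_2-o(n\beta)$. Since $z>1$ for large $a$, Lemma 1 gives $\Gamma\le z-\zeta_0=n\beta K_2+o(n\beta)$. The last claim follows from (11). ∎

## 6. Summary and discussion

Non-convex jamming need not be marginal. In the polydisperse perceptron, the lowest vibrational band detaches from zero near the end of the jamming line for every $\sigma\le-2$, and along almost all of the line as $\sigma\to-\infty$. The relation $\zeta_0=(\sqrt z-1)^2$ and the law $D(\omega)\sim\omega^2$ both fail there. The same conclusions hold for the overcompressed harmonic perceptron.

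Several points remain open.

- We have not proved that condition (3) switches only once as $\sigma$ decreases. A rough numerical solution, not used above, places the switch between $\sigma=-1.7$ and $-1.8$. The line $\Delta=0.1$ drawn in Ref. [6] ends at $\sigma\approx-1.81$, which would be just inside the gapped phase.
- Where $\gamma=0$, Theorem 1 gives only $\Gamma=o(\sqrt\alpha)$. It does not establish exact marginality at finite density.
- Our results concern global minima, as does the replica calculation. Fast quenches may well stop in marginal states. It would be interesting to test whether well annealed packings of breathing or nonspherical particles show a depletion of their lowest band.

## Appendix A. Gaussian approximation

We prove Lemma 2, following the scheme of Ref. [22].

*Truncation.* Let $T=\sqrt{2\log\alpha}$ and $F^T=F\,\mathbf 1\{|s|,|t|\le2T\}$. Then $|F^T|\le B=C\log\alpha$ and

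$$|F-F^T|\le C\big[(|s|-T)_+^2+(|t|-T)_+^2\big].$$

In particular $\|F-F^T\|_2\le C\alpha^{-1/2}$. The Euclidean norm of $((|s_\mu|-T)_+)_\mu$ equals $\max_{|y|\le1}(\sum_\mu y_\mu\,g_\mu\cdot x-T\|y\|_1)$. Compare the bilinear term, by the Sudakov–Fernique inequality, with a sum of independent linear Gaussian forms in $y$ and $x$. The maximum of this norm over $x$ then has mean at most

$$\sqrt{M\,\mathbb E(|s|-T)_+^2}+\sqrt N\le2\sqrt N .$$

By Gaussian concentration it is at most $3\sqrt N$ w.h.p. Hence $\sup|\hat X_F-\hat X_{F^T}|\le C\alpha^{-1/2}$ w.h.p. By bounded differences, $\min\hat X_{F^T}$ has variance at most $CB^2/N$. It remains to compute its mean.

*Discretization.* Take an $\alpha^{-2}$-net of the frames, of size $e^{CN\log\alpha}$. Consider the differences of $F^T(g\cdot x,g\cdot w)$ between frames within distance $\alpha^{-2}$. They are bounded by $2B$ and have $L^2$ norm at most $\varsigma=C\alpha^{-1/2}$.

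Their subgraphs are defined by a bounded number of quadratic inequalities in $4N$ parameters, so they have VC dimension $O(N)$ [23]. For such a class, the expected supremum of the centered sum over $M$ samples is at most

$$C\big[\varsigma\sqrt{MN\log(B/\varsigma)}+BN\log(B/\varsigma)\big]\le CN\log^2\alpha$$

by Corollary 5.1 of Ref. [22]. This is $o(N\sqrt\alpha)$, so we may restrict $\hat X_{F^T}$ to the net.

The oscillation bound of Sec. 4.3 allows the same restriction for $X_F$. On the net, $\mathbb E\max|X_F-X_{F^T}|\le C\sqrt{\alpha^{-1}\log\alpha}$.

*Replacement.* Replace the minimum of the unnormalized centered sums $\Sigma_i$ over the net by $-b^{-1}\log\sum_ie^{-b\Sigma_i}$, with $b=\alpha^{-1/3}$. The error is at most $CN\alpha^{1/3}\log\alpha$.

Exchange the $M$ summands one at a time for Gaussian vectors with the same covariance. Taylor terms of order at most two cancel in expectation. For a summand $y$, the remainder is at most

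$$Cb^2\,\big\langle|y|^3e^{b|y|}\big\rangle_0\,\big\langle e^{b|y|}\big\rangle_0,$$

where $\langle\cdot\rangle_0$ is the Gibbs average over the net without that summand. Since $bB\le1$, its mean is at most $Cb^2B^3$ for both kinds of summand. The total error is $CN\alpha^{1/3}\log^3\alpha=o(N\sqrt\alpha)$. ∎

## Appendix B. Properties of the covariance

*Proof of Lemma 4(a).* The derivative of $f''$ is the bivariate Gaussian density at $(a,a)$:

$$f'''=\frac{e^{-a^2/(1+q)}}{2\pi\sqrt{1-q^2}},\qquad b:=(\log f''')'=\frac q{1-q^2}+\frac{a^2}{(1+q)^2}.$$

The sign of $\lambda_*''$ is opposite to that of $D=f''-3f'''/(2b)$, and $D'=f'''(3b'-b^2)/(2b^2)$. With $y=(1-q)/(1+q)$,

$$(1-q^2)^2(3b'-b^2)=3+2q^2-a^2y(6-4q)-a^4y^2 .$$

The right side is strictly increasing in $q$. So $D$ first decreases, possibly on an empty interval, and then increases.

At the right end, $D(1^-)=m_0>0$. At the left end, with $\phi$ the Gaussian density, $D(0^+)=m_0^2-\frac32\phi(a)^2/a^2<0$, because $m_0<\phi(a)/a$. For $a=0$ this limit is $-\infty$. Hence $D$ has exactly one zero $q_c$. A point where $D>0$ at $a=0$ keeps this property for small $a$, which gives the last assertion. ∎

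*Proof of Lemma 4(b).* Given $s>a$, the variable $y=s-a$ has density proportional to $e^{-ay-y^2/2}$. Its second moment $\rho$ therefore decreases with $a$, and for $a\ge2$ we have $\rho\le\rho(2)=0.2535\ldots<0.254$. Since $f(1)<m_4/4$, it suffices to prove

$$m_4/m_0<6\rho^2(1-\rho),\qquad\tfrac32(1-\rho)<J(\rho).\tag{14}$$

For the second inequality, $J(\rho)/(1-\rho)=\sum_{k\ge0}(1-\rho)^{k-1}/(k+2)$ is convex in $1-\rho$. Its derivative in $1-\rho$ is positive at $1-\rho=0.746$, as the terms $k\le5$ already show. It is thus enough to check $\rho=0.254$, where $J=1.122\ldots>1.119$.

For the first, integration by parts gives $m_4=(5+a^2)m_2-2m_0$. Differentiating in $a$ gives $m_0'=-m_1-am_0$ and $m_2'=-2m_1$, so that

$$a\rho'=a^2\rho-(1-\rho)(2-\rho).$$

We must show that $Q=(5+a^2)\rho-2-6\rho^2(1-\rho)$ is negative. At a zero of $Q$, eliminating $a^2$ gives

$$aQ'=6\rho^2\,(2-11\rho+16\rho^2-12\rho^3).$$

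The cubic is decreasing and exceeds $0.04$ at $\rho=0.254$. So if $Q\ge0$ at some $a\ge2$, then $Q>0$ at all larger $a$. But the expansion

$$m_j=\phi(a)\frac{j!}{a^{j+1}}\Big[1-\frac{(j+1)(j+2)}{2a^2}+O(a^{-4})\Big]$$

gives $Q/\rho^2=-12a^{-2}+O(a^{-4})$, which is negative for large $a$. This proves (14). ∎

## Appendix C. Uniform Chernoff bound

We prove Lemma 6.

*Regularization.* For $u\ge0$ we have $F\ge-1$. Moreover $F$ is non-decreasing in $|t|$, and in $u$ for $u\ge1$. Put $\delta=n^{-1/2}$, $B=\log^2n$ and $\chi(u)=\min(1,u_+/\delta)$, and define

$$F_-(u,t)=\chi(u)\big[F(u_+\wedge B,\,|t|\wedge B)+1\big]-\chi(u+\delta).$$

This function vanishes for $u\le-\delta$, is bounded by $CB^2$, and is $CB^2/\delta$-Lipschitz. It satisfies

$$-1\le F_-\le\theta(u)F,\qquad\mathbb E[\theta(u)F-F_-]\le Cm_0\delta .$$

It suffices to bound $S(x,w)=N^{-1}\sum_\mu F_-(u_\mu,t_\mu)$ from below. At a fixed frame,

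$$N^{-1}\log\mathbb E\,e^{-\beta NS}\le\alpha\,\mathbb E(e^{-\beta F_-}-1)\le n\langle e^{-\beta F}-1\rangle+C\beta\sqrt n.\tag{15}$$

*Increments.* Use the distance $d=a|x-x'|+|w-w'|$ between frames, and assume $d\le1$. The increment $D=F_-(u,t)-F_-(u',t')$ of one pattern has mean zero by rotation invariance. It vanishes unless $u>-\delta$ or $u'>-\delta$, and each of these events has probability at most $Cm_0$. By symmetry we condition on the first.

The variable $u$ then has a bounded density and an exponential tail, uniformly in $a$. Decompose $g$ along $x$ and $x^\perp$, and use $1-x\cdot x'\le d^2/a^2$ and $|x\cdot w'|\le d/a$. This gives

$$|u-u'|+|t-t'|\le dY,$$

where $Y$ has a uniformly exponential tail. Therefore

$$|D|\le CB^2\min(1,dY/\delta)\le C\sqrt{ndY}.$$

A given level separates $u$ from $u'$ only if $u$ is within $\sqrt d$ of it, or $Y\ge d^{-1/2}$. This has conditional probability at most $C\sqrt d$. Since $\chi$ is an average of step functions, the bounded variable

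$$W=d+|\chi(u)-\chi(u')|+|\chi(u+\delta)-\chi(u'+\delta)|$$

has conditional mean at most $C\sqrt d$. Also $|D|\le C(1+|u|+|t|+Y)^2\,W$. By Cauchy–Schwarz, the conditional fourth moment of $D$ is at most $Cd^{1/4}$.

Write $|D|^k\le D^2(C\sqrt{ndY})^{k-2}$, apply Cauchy–Schwarz again, and remove the conditioning. For $k\ge2$,

$$\mathbb E|D|^k\le C\,k!\,m_0\,d^{1/8}\,(C\sqrt{nd})^{k-2}.$$

Bernstein's inequality now shows that, for $y\ge1$,

$$\mathbb P\big(|S(x,w)-S(x',w')|>C\sqrt n\,d^{1/16}y\big)\le2e^{-Ny}.\tag{16}$$

*Chaining.* For $j\ge0$, take nets $\mathcal N_j$ of radius $2^{-j}\ell^{-16}$ in the distance $d$, with

$$\log|\mathcal N_j|\le N(\ell+C\log\ell+Cj).$$

Link each point of $\mathcal N_{j+1}$ to a nearest point of $\mathcal N_j$, and apply (16) to all links with $y=C(\ell+j)$. By continuity, w.h.p. every value of $S$ is within

$$C\sqrt n\sum_{j\ge0}2^{-j/16}\,\frac{\ell+j}\ell\le C\sqrt n$$

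of a value on $\mathcal N_0$. Equation (15), Markov's inequality and a union bound over $\mathcal N_0$ then give, w.h.p.,

$$\min S\ge-\beta^{-1}\big(\ell+C\log\ell+n\langle e^{-\beta F}-1\rangle\big)-C\sqrt n .$$

By (11), this proves the lemma. ∎
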